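# Can Selection and Calibration Share a Sample? Exact Radius Guarantees for Sparse Directional Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse directional design selects $B$ atoms from a dictionary of size $N$ and then calibrates a radius. When both steps use the same $m$ observations, the available guarantee pays a union bound over all subsets. We ask whether this payment is necessary. For a subset that maximizes support coverage it is not: its violation probabilities are jointly dominated by uniform order statistics. The Wilks, split conformal and one-sided DKW guarantees therefore hold unchanged, for every dictionary, budget, dimension and distribution. More generally, a radius computed from the top scores and the optimality gap is valid for all subsets at once, with no complexity term. Greedy selection behaves differently: without the gap term, it can require a quantile correction of order $\sqrt{\alpha B\ln(N/B)/m}$ at violation level $\alpha$, which matches the union bound.

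## 1 Introduction

Observed perturbations can serve two purposes in directional robust optimization. They indicate which atoms to keep, and they determine the radius. Chumpitaz-Flores, Duong, Borrero and Hua (2026) select atoms by support coverage and calibrate the radius by a quantile of a directional score. They allow for dependence between these steps through a union bound over all subsets within the budget.

Their two steps involve the same function. When the observations are the evaluation directions, coverage is the sample mean of the score being calibrated. Selection pushes this mean upward, and a larger radius is safer. This paper asks: does maximizing the mean of a score protect its quantiles, so that the sample can be reused without a correction?

The answer is yes for exact maximization and no for greedy maximization. A formula covers all cases. If $Z^{(1)}\ge\dots\ge Z^{(m)}$ are the scores of a subset whose coverage is within $\Gamma$ of optimal, take the largest $r$ with
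$$\sum_{j=1}^k\big(r-Z^{(j)}\big)_+\le m\Gamma .$$
This radius has the guarantee that the $k$th largest score would have on a fresh sample of size $m$.

It is classical that optimization biases the optimized statistic upward (Mak et al., 1999; Smith and Winkler, 2006). That argument does not control quantiles, because a high mean is compatible with a low upper tail. Our proof adapts a dimension counting method from extremal set theory (Frankl, 1982; Kalai, 1984; Alon and Kalai, 1985). Appendix A discusses related work.

**Contributions.**

- **Conceptually:** We show that the cost of reusing the sample is controlled by optimization error, whatever the number of candidate subsets.
- **Technically:** We prove a sharp domination theorem for all order statistics of a selected score. We extend it to arbitrary subsets through their optimality gap or their empirical rank.
- **Algorithmically:** We give a certified radius for greedy selection and prove that, for greedy, a correction of the quantile level alone must have the order of the union bound.

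## 2 Problem Setup and Optimality Gap

### 2.1 Designs and Directional Scores

Fix a dictionary $d_1,\dots,d_N\in\mathbb R^p$ and put $d_0=0$. A *design* is a member of a fixed nonempty family $\mathcal S$ of subsets of $[N]$. By default, $\mathcal S$ consists of the $M_B=\sum_{j\le B}\binom Nj$ subsets of size at most $B$. The directional score of a design is
$$Z_S(u)=\max_{i\in S\cup\{0\}}\langle d_i,u\rangle\ge 0 .$$
Let $U,U_1,\dots,U_m$ be independent with a common, arbitrary law. The coverage objective is
$$\widehat F(S)=\phi(S)+\frac1m\sum_{j=1}^m Z_S(U_j).$$
The deterministic term $\phi$ can represent a penalty, or coverage on evaluation directions that do not depend on the sample.

### 2.2 Violation Probabilities

Define the true and empirical violation probabilities
$$V_S(z)=\mathbb P\big(Z_S(U)>z\big),\qquad \widehat V_S(z)=\frac1m\#\{j:Z_S(U_j)>z\},$$
and let $Z_S^{(1)}\ge\dots\ge Z_S^{(m)}$ be the sorted sample scores. Calibration seeks a radius $\hat r$ such that $V_S(\hat r)\le\alpha$ with probability at least $1-\delta$.

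Let $\xi=(\xi_1\le\dots\le\xi_m)$ be the order statistics of $m$ independent uniform variables on $[0,1]$. For a fixed design with an atomless score, $\big(V_S(Z_S^{(k)})\big)_{k\le m}$ has the law of $\xi$ (Wilks, 1941). We use
$$\mathbb P(\xi_k>\alpha)=\mathbb P\big(\mathrm{Bin}(m,\alpha)<k\big),\qquad \mathbb E\,\xi_k=\frac{k}{m+1},\tag{1}$$
and the one-sided DKW inequality of Massart (1990):
$$\mathbb P\Big(\max_k\Big(\xi_k-\frac{k-1}m\Big)>\eta\Big)\le e^{-2m\eta^2}\quad\text{whenever } e^{-2m\eta^2}\le\tfrac12 .\tag{2}$$

For a design that depends on the sample, Theorem 3.3 of Chumpitaz-Flores et al. uses the empirical $(1-\alpha+\eta)$-quantile, that is, the least $z$ with $\widehat V_S(z)\le\alpha-\eta$. It requires
$$\eta=\sqrt{\frac{\ln(2M_B/\delta)}{2m}}\le\alpha .\tag{3}$$

### 2.3 Optimality Gap and Rank

Our bounds replace $M_B$ by one of two observable quantities:
$$\operatorname{gap}(S)=\max_{S'\in\mathcal S}\widehat F(S')-\widehat F(S),\qquad
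\operatorname{rank}(S)=1+\#\{S'\in\mathcal S:\widehat F(S')>\widehat F(S)\}.$$

## 3 Theoretical and Statistical Guarantees

### 3.1 Exact Selection

**Monotone criteria.** The first result needs no geometry. Let $Z_\theta$, $\theta\in\{1,\dots,M\}$, be measurable real functions, with $V_\theta$ and $Z_\theta^{(k)}$ defined as above. Give each $\theta$ a measurable criterion $C_\theta:\mathbb R^m\to\mathbb R$ that is symmetric and nondecreasing in every coordinate. Let $\hat\theta$ be the smallest maximizer of
$$\theta\mapsto C_\theta\big(Z_\theta(U_1),\dots,Z_\theta(U_m)\big).$$
A set $O\subseteq[0,1]^m$ is *increasing* if it is closed under raising coordinates within $[0,1]$.

**Theorem 3.1 (Domination after selection).** *Let $v=\big(V_{\hat\theta}(Z_{\hat\theta}^{(k)})\big)_{k\le m}$. For every relatively open increasing set $O\subseteq[0,1]^m$,*
$$\mathbb P(v\in O)\le\mathbb P(\xi\in O).$$

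Equality holds for a single atomless score, so the bound is sharp.

*Sketch (Full proof in App. C.1).* Draw the sample from a population of $n$ points. Exchanging sample points for points with higher selected scores cannot lower the optimal value. We attach a vector to each possible sample so that this monotonicity makes the vectors linearly independent. The vectors of samples with unusually low scores lie in a common subspace. Its dimension is at most the number of such samples for one fixed score. Letting $n\to\infty$ gives the claim.

**Remark 3.2 (Empirical risk minimization).** Take $Z_\theta$ to be minus a loss. The theorem then says that the training losses of a penalized empirical risk minimizer over any finite class are optimistic at every quantile. In particular, a test loss is strictly below the $k$th smallest training loss with probability at most $k/(m+1)$.

### 3.2 Inexact Selection

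**Confidence bands.** A *band* is a nondecreasing, left-continuous function $\ell:[0,1]\to[0,1]$. Put
$$\beta(\ell)=\mathbb P\Big(\ell(\xi_k)>\frac{k-1}m\ \text{ for some }k\le m\Big).$$
For one fixed design, $\widehat V_S\ge\ell(V_S)$ holds everywhere with probability at least $1-\beta(\ell)$. The next theorem bounds the area by which any design leaves this band.

**Theorem 3.3 (Area bound).** *With probability at least $1-\beta(\ell)$, every $S\in\mathcal S$ satisfies*
$$\int_0^\infty\Big(\ell\big(V_S(z)\big)-\widehat V_S(z)\Big)_+dz\le\operatorname{gap}(S).\tag{4}$$
*In particular, for $\delta\le1/2$, with probability at least $1-\delta$ every $S\in\mathcal S$ satisfies*
$$\int_0^\infty\Big(V_S(z)-\widehat V_S(z)-\sqrt{\tfrac{\ln(1/\delta)}{2m}}\Big)_+dz\le\operatorname{gap}(S).$$

*Sketch (Full proof in App. C.2).* Reward each design by its coverage plus the signed area by which it leaves the band on a chosen set of thresholds. This criterion is still nondecreasing in every score, so Theorem 3.1 applies to its maximizer. If (4) fails for any design, the maximizer must leave the band.

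The integrands are right-continuous, so they vanish everywhere when the gap is zero. Optimal designs thus satisfy the one-sided DKW inequality with no union bound, however ties are broken.

**Calibrated radius.** For $k\in[m]$ and $\Gamma\ge0$, define
$$r_k(S,\Gamma)=\max\Big\{r:\ \sum_{j=1}^k\big(r-Z_S^{(j)}\big)_+\le m\Gamma\Big\}.\tag{5}$$
This radius increases with $\Gamma$ and equals $Z_S^{(k)}$ at $\Gamma=0$. Keeping only the terms from $j$ to $k$ gives
$$r_k(S,\Gamma)\le Z_S^{(j)}+\frac{m\Gamma}{k-j+1}\qquad(j\le k).\tag{6}$$

**Corollary 3.4 (Same-sample calibration).** *Let $V^\star=\max_{S\in\mathcal S}V_S\big(r_k(S,\operatorname{gap}(S))\big)$. For every $\alpha\in(0,1)$,*
$$\mathbb P(V^\star>\alpha)\le\mathbb P\big(\mathrm{Bin}(m,\alpha)<k\big),\qquad\text{and}\qquad \mathbb E\,V^\star\le\frac k{m+1}.$$

Appendix C.3 gives the proof. The right-hand sides are exactly the Wilks and split conformal guarantees (1) for an independent calibration set of size $m$. Since $V^\star$ is a maximum over all designs, the design and an upper bound on its gap may be computed from the sample in any way.

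### 3.3 A Union Bound over Better Designs

One may prefer to adjust the quantile level instead of enlarging the radius by (5). It then suffices to pay for the designs that beat the chosen one.

**Theorem 3.5 (Rank bound).** *Let $R\ge1$ be an integer. The probability that some design of rank at most $R$ has $\ell(V_S(z))>\widehat V_S(z)$ for some $z\ge0$ is at most $eR\,\beta(\ell)$.*

*Consequently, with probability at least $1-\delta$, all $S\in\mathcal S$ and $z\ge0$ satisfy*
$$V_S(z)\le\widehat V_S(z)+\sqrt{\frac1{2m}\ln\frac{e\,2^j(j+1)(j+2)}\delta},\qquad j=\lceil\log_2\operatorname{rank}(S)\rceil .$$

*Sketch (Full proof in App. C.4).* As in Clarkson and Shor (1989), retain each design with probability $1/R$. A design of rank at most $R$ is retained and optimal with probability at least $1/(eR)$.

Since $\operatorname{rank}(S)\le M_B$, this recovers (3) up to lower order terms even for the worst design.

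## 4 Greedy Selection and Calibration

In this section $\phi=0$ and $\mathcal S$ is the default family. Maximizing $\widehat F$ is then NP-hard, and greedy achieves the factor $1-1/e$ (Chumpitaz-Flores et al., Theorems 4.3 and 4.5).

### 4.1 Gap Certified Greedy Method

The objective is monotone and submodular. Hence, for all $S$ and $S'$ (Nemhauser et al., 1978),
$$\widehat F(S')\le\widehat F(S)+\sum_{i\in S'}\big(\widehat F(S\cup\{i\})-\widehat F(S)\big).$$
The $B$ largest marginal gains at $S$ therefore sum to at least $\operatorname{gap}(S)$.

> **Algorithm 1: Greedy selection with same-sample calibration**
>
> **Input:** dictionary, budget $B$, sample, and $\alpha,\delta\in(0,1)$ with $(1-\alpha)^m\le\delta$.
>
> 1. Let $k\in[m]$ be largest with $\mathbb P(\mathrm{Bin}(m,\alpha)<k)\le\delta$.
> 2. Starting from $S=\emptyset$, add an atom of largest marginal gain in $\widehat F$, $B$ times.
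> 3. Let $\Gamma$ be the sum of the $B$ largest marginal gains at $S$, or any other upper bound on $\operatorname{gap}(S)$.
>
> **Output:** $S$ and $\hat r=r_k(S,\Gamma)$.

By Corollary 3.4, the output satisfies $V_S(\hat r)\le\alpha$ with probability at least $1-\delta$.

### 4.2 Optimality Guarantees

Every greedy step maximizes a sample mean, so one might expect Step 3 to be unnecessary. The next theorem shows otherwise, already for $B=2$.

**Theorem 4.1 (Greedy requires the union correction).** *There is an absolute constant $C_0$ with the following property. Suppose that*
$$0<\alpha\le\tfrac14,\quad B\ge2,\quad N\ge4B,\quad B\ln(N/B)\ge C_0,\quad \alpha m\ge C_0B\ln N .$$
*Then there are a dictionary of $N$ atoms and a law of $U$ such that, with probability at least $0.9$, every greedy output $S$ satisfies*
$$V_S(z)>\alpha\ \text{ for all }z<4,\qquad
\widehat V_S(3)\le\alpha-\frac1{30}\sqrt{\frac{\alpha B\ln(N/B)}m}.$$

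*Sketch (Full proof in App. C.5).* Group equally likely points into pairs. Greedy first chooses an atom that favors the more frequently observed point of each pair. Its next atom has larger values and gains most on the other point. The highest scores therefore fall on underrepresented points.

For every correction $\eta\le\frac1{30}\sqrt{\alpha B\ln(N/B)/m}$, the empirical quantile is then at most $3$, while every valid radius is at least $4$. Conversely, the multiplicative Chernoff bound and a union bound show that $\eta=\sqrt{2\alpha\ln(M_B/\delta)/m}$ suffices whenever it is at most $\alpha$. As $\ln M_B\le B\ln(eN/B)$, the two orders agree for fixed $\delta$.

The coefficient of the gap in (5) is also optimal.

**Proposition 4.2 (Sharp gap coefficient).** *Fix $\alpha,\gamma\in(0,1)$ and let $k/m\to\alpha$ as $m\to\infty$. There are instances with $B=1$ for which, with probability tending to one, some design has $V_S\big(r_k(S,\gamma\operatorname{gap}(S))\big)>\alpha$.*

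Appendix C.6 gives the proof.

### 4.3 Computational Complexity

Algorithm 1 uses $O(mN(p+B)+m\log m)$ arithmetic operations. Step 3 costs one more greedy pass. A better $\Gamma$ can come from the facility location relaxation of Cornuéjols et al. (1977) or from an integer programming solver.

The relaxation can also be used as a design. For $y\in[0,1]^N$ with $\sum_iy_i\le B$, put
$$Z_y(u)=\max\Big\{\sum_ix_i\langle d_i,u\rangle:\ 0\le x\le y,\ \sum_ix_i\le1\Big\}.$$
This equals $Z_S$ when $y$ is the indicator of $S$.

**Corollary 4.3 (Fractional designs).** *Theorem 3.3 and Corollary 3.4 hold for the family of all such $y$, with a supremum in the definition of $V^\star$. One linear program therefore gives a fractional design that needs no correction and has coverage at least that of the best $B$ atoms.*

Appendix C.7 gives the proof. A fractional design may use more than $B$ atoms.

## 5 Numerical Comparison

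The synthetic study of Chumpitaz-Flores et al. uses $N=2000$, $\alpha=0.05$, $\delta=10^{-5}$ and $m=1000$. Table 1 evaluates the bounds at these values of $N$, $\alpha$ and $\delta$. Its entries come from the formulas, and no simulations were run.

**Table 1: Smallest sample size at which a guarantee is available** (three significant digits).

| Guarantee | Condition | $B=9$ | $B=19$ | $B=29$ |
|---|---|---:|---:|---:|
| DKW with union bound | (3) | 13,600 | 23,400 | 32,200 |
| Binomial tail with union bound | $M_B(1-\alpha)^m\le\delta$ | 1,310 | 2,270 | 3,130 |
| Corollary 3.4 | $(1-\alpha)^m\le\delta$ | 225 | 225 | 225 |

At $m=1000$ neither union bound applies. The Chernoff bound gives $\mathbb P(\mathrm{Bin}(1000,0.05)\le20)\le e^{-12.1}<10^{-5}$, so an optimal design can use its 21st largest score. By (6), a design with gap at most $\Gamma$ can use $Z_S^{(12)}+100\,\Gamma$.

## 6 Discussion

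**Does the result contradict overfitting?** No. The selected scores can be much larger on the sample than in the population. Theorem 3.1 determines the direction of this distortion at all quantiles, and that direction is safe for an upper radius.

**How conservative is the radius?** For an optimal design it is at most the radius prescribed by (3), because Hoeffding's inequality makes that order statistic admissible in Step 1. It is also at most $Z_{[N]}^{(k)}$, the valid radius obtained by calibrating the full dictionary.

**Why is the $1-1/e$ guarantee insufficient?** Theorem 3.1 uses the fact that raising the selected scores cannot lower the attained value. An approximation ratio does not preserve this property. Theorem 3.3 measures the resulting loss, so closing the optimization gap has a direct statistical benefit.

## 7 Conclusions

A design that maximizes support coverage can be calibrated on its own selection sample with the guarantees of an independent sample. Any other design can be calibrated by paying for its optimality gap or its rank. Greedy selection needs such a payment, and its marginal gains certify a sufficient one.

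# Appendix

## A Related Work

### A.1 Calibration after Selection

Yang and Kuchibhotla (2024) select the smallest of several conformal sets, and either split the data or pay a term that grows with the number of candidates. Liang et al. (2024) restore marginal validity by repeating the selection with the test point included. Selection favors small scores in that setting, so our results do not remove their corrections. Zrnic and Fithian (2024) restrict a simultaneous correction to candidates that could plausibly have won. For our one-sided problem, Theorem 3.5 counts only candidates that are strictly better, so near ties below the chosen design cost nothing.

### A.2 Optimism and Scenario Bounds

The upward bias of an optimized mean appears in Mak et al. (1999) and Smith and Winkler (2006), and recently for mean squared residuals in Kim et al. (2026). Likewise, only one endpoint of an interval for the largest of several independent estimates needs a multiplicity correction (Benjamini et al., 2019). These results concern the statistic being optimized. We know of no earlier result that controls the entire score distribution of an empirical maximizer without a complexity term.

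Exact Beta laws in scenario optimization use a bounded support set or a projective boundary (Campi and Garatti, 2008; Calafiore, 2026). Here every observation can affect the selected design.

### A.3 Counting Arguments

Counting exceptional subsamples of a larger sample is familiar from the jackknife+ (Barber et al., 2021). Bounding such a count by a triangular family of vectors in an exterior power is the method of Frankl (1982), Kalai (1984) and Alon and Kalai (1985). Scott and Wilmer (2019) give a modern account. Lemma C.1 uses this method with a different interpolation basis for each subsample.

## B Scope and Limitations

The guarantees are one-sided, and they require independent, identically distributed observations and a dictionary fixed independently of them. They concern the event $Z_S(U)\le\hat r$, as does the calibration theorem of Chumpitaz-Flores et al. This event differs from membership of $U$ in the atomic uncertainty set. When the certified gap is large, (5) can exceed the union bound radius. We do not settle whether a polynomial time rule can select at most $B$ atoms, attain the factor $1-1/e$, and need no correction.

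## C Proof of Theorems

### C.1 Proof of Theorem 3.1

For $m$-subsets $A,A'$ of $[n]$, write $A\preceq A'$ if, for every $k$, the $k$th smallest element of $A$ is at most that of $A'$. This holds whenever the two sets can be matched so that each element of $A$ is at most its partner.

Fix points $u_1,\dots,u_n$, where $n\ge m$. For each $\theta$, let the bijection $\pi_\theta:[n]\to[n]$ rank the labels by decreasing $Z_\theta(u_i)$, with ties broken by label. Rank $1$ is thus a highest score. For an $m$-subset $I$, write $C_\theta(I)$ for the criterion on $(u_i)_{i\in I}$ and $\theta(I)$ for its smallest maximizer. Put
$$\rho(I)=\pi_{\theta(I)}(I).$$

**Lemma C.1 (Counting subsamples).** *If a family $\mathcal H$ of $m$-subsets of $[n]$ is closed upward under $\preceq$, then*
$$\#\{I:\rho(I)\in\mathcal H\}\le|\mathcal H| .$$

*Proof.* **Step 1: an ordering of subsamples.** Compare the keys
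$$\kappa(I)=\Big(C_{\theta(I)}(I),\ -\theta(I),\ -\sum_{a\in\rho(I)}a\Big)$$
lexicographically. We claim that
$$J\ne I\ \text{ and }\ \pi_{\theta(I)}(J)\preceq\rho(I)\quad\Longrightarrow\quad\kappa(J)>\kappa(I).\tag{7}$$
Let $\theta=\theta(I)$. For every $k$, the $k$th largest value of $Z_\theta$ on $J$ is at least that on $I$. Hence
$$C_{\theta(J)}(J)\ge C_\theta(J)\ge C_\theta(I).$$
If both inequalities are equalities, then $\theta$ is a maximizer for $J$, so $\theta(J)\le\theta$. If also $\theta(J)=\theta$, then $\rho(J)\preceq\rho(I)$ and $\rho(J)\ne\rho(I)$, so $\rho(J)$ has the smaller sum. This proves (7).

**Step 2: independent vectors.** Fix $I$, and write $\pi=\pi_{\theta(I)}$ and $\rho(I)=\{a_1<\dots<a_m\}$. For $a\in[n]$, define the polynomial
$$g_a(x)=\prod_{i:\ \pi(i)>a}(x-i).$$
It has degree $n-a$. For $j\in[n]$, we have $g_a(j)\neq0$ exactly when $\pi(j)\le a$. Define a real function on $m$-subsets $J=\{j_1<\dots<j_m\}$ by
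$$\omega_I(J)=\det\big(g_{a_k}(j_l)\big)_{k,l\le m}.$$

For $J=I$, sorting the columns by $\pi$ gives a triangular matrix with nonzero diagonal. Thus $\omega_I(I)\ne0$.

If $\omega_I(J)\ne0$, some term in the permutation expansion is nonzero. That term matches each element of $\pi(J)$ to an element of $\rho(I)$ that is at least as large. So $\pi(J)\preceq\rho(I)$, and (7) gives $J=I$ or $\kappa(J)>\kappa(I)$.

Suppose $\sum_It_I\omega_I=0$ is a nontrivial relation. Choose $J$ of least key among the sets with $t_J\ne0$. Evaluating the relation at $J$ leaves $t_J\omega_J(J)=0$, a contradiction. The functions $\omega_I$ are therefore linearly independent.

**Step 3: a common subspace.** For $A=\{b_1<\dots<b_m\}\subseteq[n]$, put
$$f_A(J)=\det\big(j_l^{\,n-b_k}\big)_{k,l\le m}.$$
These functions do not depend on $I$. Each $g_a$ is a linear combination of the monomials $x^{n-b}$ with $a\le b\le n$. Expand $\omega_I$ by linearity in its rows. Terms with a repeated monomial vanish, and every other term is a multiple of some $f_A$ with $A\succeq\rho(I)$.

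If $\rho(I)\in\mathcal H$, then $\omega_I$ lies in the span of $\{f_A:A\in\mathcal H\}$. This span contains at most $|\mathcal H|$ independent vectors. ∎

**Passage to independent sampling.** Draw independent copies $U_1,\dots,U_n$ of $U$ and, independently, a uniform $m$-subset $I$ of $[n]$. Identify a set with its increasing list of elements. Let $\psi:[0,1]^m\to[0,1]$ be Lipschitz and nondecreasing.

Conditionally on the points, apply Lemma C.1 to $\mathcal H=\{A:\psi(A/n)>t\}$. Integrating over $t$ and over the points gives
$$\mathbb E\,\psi\big(\rho(I)/n\big)\le\mathbb E\,\psi(I/n).\tag{8}$$
As $n\to\infty$, the vector $I/n$ converges in law to $\xi$.

The points $(U_i)_{i\in I}$ form an independent sample of size $m$, so we may realize $v$ on them. Let $Y_k$ count the labels outside $I$ whose selected score strictly exceeds the $k$th largest selected score in $I$. The $k$th element of $\rho(I)$ is at least $Y_k$. Given $I$ and $(U_i)_{i\in I}$, the variable $Y_k$ has law $\mathrm{Bin}(n-m,v_k)$. Hence
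$$\mathbb E\,|Y_k/n-v_k|\le\frac mn+\frac1{2\sqrt n}.$$
It follows that
$$\mathbb E\,\psi(v)\le\mathbb E\,\psi(Y/n)+o(1)\le\mathbb E\,\psi\big(\rho(I)/n\big)+o(1).$$
With (8), this yields $\mathbb E\,\psi(v)\le\mathbb E\,\psi(\xi)$.

The theorem is trivial for $O=[0,1]^m$. Otherwise take
$$\psi_t(x)=\min\big\{1,\ t\operatorname{dist}_\infty(x,[0,1]^m\setminus O)\big\}.$$
This function is Lipschitz. It is also nondecreasing: if $x\le x'$ and $y\notin O$, then the coordinatewise minimum $x\wedge y$ lies outside $O$ and $\|x-x\wedge y\|_\infty\le\|x'-y\|_\infty$. Since $O$ is relatively open, $\psi_t$ increases to $\mathbf 1_O$ as $t\to\infty$. Monotone convergence completes the proof. ∎

### C.2 Proof of Theorem 3.3

Put $h_S=\ell(V_S)-\widehat V_S$. Let $\mathcal W$ be the countable family of finite unions of bounded intervals in $[0,\infty)$ with rational endpoints, including the empty set. Write it as an increasing union of finite nonempty families $\mathcal W_n$. Since $h_S$ is bounded and measurable, approximation of sets in Lebesgue measure gives
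$$\sup_{W\in\mathcal W}\int_Wh_S=\int_0^\infty(h_S)_+ .\tag{9}$$

Give each pair $\theta=(S,W)\in\mathcal S\times\mathcal W_n$ the score $Z_S$ and the criterion
$$C_{S,W}(z_1,\dots,z_m)=\phi(S)+\frac1m\sum_{j=1}^m\Big(z_j-\big|W\cap(-\infty,z_j)\big|\Big)+\int_W\ell\big(V_S(z)\big)\,dz ,$$
where $|\cdot|$ is Lebesgue measure. The last term is deterministic. The subtracted term is $1$-Lipschitz in $z_j$, so the criterion is symmetric and nondecreasing. On the sample it equals
$$\widehat F(S)+\int_Wh_S .$$

Let $\Omega_n$ be the event that the maximum of these values exceeds $\max_S\widehat F(S)$. On $\Omega_n$, the selected pair $(\hat S,\hat W)$ has $\int_{\hat W}h_{\hat S}>0$. Hence $h_{\hat S}(z)>0$ for some $z$.

Write $\widehat V_{\hat S}(z)=(k-1)/m$. Then $k\le m$, because $\ell\le1$, and $Z_{\hat S}^{(k)}\le z$. Therefore
$$\ell(v_k)\ge\ell\big(V_{\hat S}(z)\big)>\frac{k-1}m .$$
The set of $x\in[0,1]^m$ with $\ell(x_k)>(k-1)/m$ for some $k$ is increasing, and it is relatively open by left-continuity. Theorem 3.1 gives $\mathbb P(\Omega_n)\le\beta(\ell)$.

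The events $\Omega_n$ increase. By (9), their union is the event that (4) fails for some design. This proves the first claim. For the second, take $\ell(x)=(x-\eta)_+$ with $\eta=\sqrt{\ln(1/\delta)/(2m)}$ and apply (2). ∎

The function $h_S$ is right-continuous. Indeed, $\widehat V_S$ is right-continuous, $V_S$ is nonincreasing and right-continuous, and $\ell$ is left-continuous. Thus (4) with zero gap implies $h_S\le0$ on $[0,\infty)$.

### C.3 Proof of Corollary 3.4

Take $\ell(x)=(k/m)\mathbf 1\{x>\alpha\}$. Then $\beta(\ell)=\mathbb P(\xi_k>\alpha)$. Work on the event that (4) holds for all designs.

Suppose $V_S(r)>\alpha$ at $r=r_k(S,\operatorname{gap}(S))$. By right-continuity, $V_S>\alpha$ on $[0,r']$ for some $r'>r$. Since
$$\big(k-m\widehat V_S(z)\big)_+=\#\{j\le k:Z_S^{(j)}\le z\},$$
inequality (4) gives
$$m\operatorname{gap}(S)\ge\int_0^{r'}\big(k-m\widehat V_S(z)\big)_+dz=\sum_{j=1}^k\big(r'-Z_S^{(j)}\big)_+ .$$
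This contradicts the maximality of $r$. Hence $\mathbb P(V^\star>\alpha)\le\mathbb P(\xi_k>\alpha)$.

The variable $V^\star$ does not depend on $\alpha$. Integrating over $\alpha$ and using (1) gives the bound on its mean. ∎

### C.4 Proof of Theorem 3.5

Call $S$ *bad* if $h_S(z)>0$ for some $z\ge0$. Independently of the sample, retain each design independently with probability $1/R$. Given the retained family, Theorem 3.3 shows that it has a bad maximizer with probability at most $\beta(\ell)$.

Now condition on a sample for which some design $S$ of rank at most $R$ is bad. The probability that $S$ is retained and all strictly better designs are discarded is at least
$$\frac1R\Big(1-\frac1R\Big)^{R-1}\ge\frac1{eR}.$$
In that case the retained family has a bad maximizer. Such samples therefore have probability at most $eR\,\beta(\ell)$.

For each $j\ge0$, apply this with $R=2^j$ and $\ell(x)=(x-\eta_j)_+$, where $\eta_j$ is the square root in the statement. By (2), the failure probability is at most $\delta/((j+1)(j+2))$. These numbers sum to $\delta$. ∎

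### C.5 Proof of Theorem 4.1

**Construction.** Put
$$\Lambda=B\ln(N/B),\qquad g=\lfloor B/2\rfloor,\qquad L=\lfloor\log_2(N/B)\rfloor-1,\qquad K=gL .$$
Since $g\ge B/3$ and $L\ge\frac13\log_2(N/B)$, we have $\Lambda/9\le K\le\Lambda$.

Let $U$ take values among the standard basis vectors of $\mathbb R^{2K+1}$, so that atoms are arbitrary functions on these points. One point is the *background*. The others form $K$ pairs, grouped into $g$ blocks of $L$ pairs.

Put $\alpha'=\alpha+1/m$, which is at most $1/3$ for large $C_0$. Give each paired point mass $\alpha'/K$, and give the background the remaining mass $1-2\alpha'\ge\alpha'$. The expected sample count of a paired point is $\lambda=m\alpha'/K$. The hypotheses imply
$$\lambda\ge C_0,\qquad \lambda L\ge2C_0\ln N,\qquad K\ge C_0/9 .\tag{10}$$

A *transversal* $\sigma$ of a block contains one point from each of its pairs. Let $\bar\sigma$ be its complement in the block. For every transversal, include the atoms
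$$a_\sigma=3\cdot\mathbf 1_\sigma+2\cdot\mathbf 1_{\bar\sigma},\qquad b_\sigma=4\cdot\mathbf 1_\sigma .$$
This gives $g2^{L+1}\le N/2$ atoms. If $B$ is odd, add an atom equal to $3$ on the background and $0$ elsewhere. Pad the dictionary with zero atoms.

Write $n(\cdot)$ for sample counts. Let $\mathcal E$ be the event that every transversal has count in $[0.9\lambda L,1.1\lambda L]$ and the background has count at least $0.9\lambda L$. Chernoff bounds give
$$\mathbb P(\mathcal E^c)\le Ne^{-\lambda L/300}.$$

**The greedy run on $\mathcal E$.** Multiply all gains by $m$. Blocks have disjoint supports, so a choice in one block does not change gains in another.

1. In an untouched block, $a_\sigma$ gains $3n(\sigma)+2n(\bar\sigma)\ge4.5\lambda L$, while every $b_\tau$ gains at most $4.4\lambda L$. The first choice is therefore some $a_\sigma$, and $\sigma$ contains a point of larger count from each pair. Denote the counts of a pair by $n^+\ge n^-$.

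2. After this choice, $b_\tau$ gains $n^+$ from each pair where $\tau$ agrees with $\sigma$, and $2n^-$ from each other pair. In particular, $b_{\bar\sigma}$ gains at least $1.8\lambda L$. Every $a_\tau$ gains at most $n(\bar\sigma)\le1.1\lambda L$. The second choice is therefore some $b_\tau$, and $\tau$ contains the point of $\bar\sigma$ in every pair with $2n^->n^+$.

3. Each pair now has one point of score $4$. The possible further gain from the pair is $n^+$ if $\tau$ disagrees with $\sigma$ there, and $2n^-\le n^+$ otherwise. Any third choice gains at most $n(\sigma)\le1.1\lambda L$.

The background atom, when present, gains at least $2.7\lambda L$. Thus greedy makes the first two choices in every block, and takes the background atom, before any third choice. These choices use exactly the budget $B$.

Exactly one point of each pair has score $4$, and all other scores are at most $3$. Hence $V_S(z)\ge\alpha'>\alpha$ for $z<4$. Moreover,
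$$m\widehat V_S(3)\le X+X',\qquad X=\sum_{\text{pairs}}n^-,\qquad X'=\sum_{\text{pairs}}(n^+-n^-)\,\mathbf 1\{n^+\ge2n^-\}.$$

**Bounding $X$.** Let $D$ be the signed difference of the two counts of a fixed pair. It is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, so
$$\mathbb ED^2=2\lambda,\qquad \mathbb ED^4\le2\lambda+12\lambda^2\le16\lambda^2 .$$
Hölder's inequality gives $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}/(\mathbb ED^4)^{1/2}\ge\sqrt{\lambda/2}$. Therefore
$$\mathbb EX=K\lambda-\tfrac K2\,\mathbb E|D|\le K\lambda-0.35K\sqrt\lambda .$$
Resampling one observation changes $X$ by at most $1$. A change requires the old or the new point to be paired, which has probability at most $4\alpha'$. The Efron–Stein inequality gives $\operatorname{Var}X\le2m\alpha'=2K\lambda$. By Chebyshev's inequality,
$$\mathbb P\big(X>K\lambda-0.25K\sqrt\lambda\big)\le200/K .$$

**Bounding $X'$.** If $n^+\ge2n^-$, then $|D|\ge(n^++n^-)/3$. So either $n^++n^-<\lambda$ or $|D|\ge\lambda/3$. By Chebyshev's inequality, these events have probabilities at most $2/\lambda$ and $18/\lambda$. The Cauchy–Schwarz inequality gives $\mathbb EX'\le K\sqrt{40}<7K$. By Markov's inequality,
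$$\mathbb P\big(X'>0.1K\sqrt\lambda\big)\le70/\sqrt\lambda .$$

**Conclusion.** By (10), the three failure probabilities sum to at most $0.1$ for large $C_0$. Outside the failure events, using $K\lambda=\alpha m+1$ and again large $C_0$,
$$m\widehat V_S(3)\le\alpha m+1-0.15\sqrt{K\alpha m}\le\alpha m-0.1\sqrt{K\alpha m}\le\alpha m-\tfrac1{30}\sqrt{\Lambda\alpha m}.\qquad∎$$

### C.6 Proof of Proposition 4.2

For large $m$, spread mass $\alpha+1/m$ uniformly over a set $G$ of $m^3$ basis vectors. Put the remaining mass on one more basis vector. The atoms are the indicators of $G\setminus H$, for all $H\subseteq G$ with $|H|\le m$. Each atom has score $1$ with probability at least $(\alpha+1/m)(1-m^{-2})>\alpha$.

Let $S$ consist of the atom that omits exactly the sampled points of $G$. All its sample scores are zero. Its gap is the fraction of observations in $G$, which tends to $\alpha$ in probability. Hence
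$$r_k\big(S,\gamma\operatorname{gap}(S)\big)=\frac{\gamma\,m\operatorname{gap}(S)}k\longrightarrow\gamma<1$$
in probability. At every radius below $1$, the violation probability of $S$ exceeds $\alpha$. ∎

### C.7 Proof of Corollary 4.3

Measure gaps against all fractional designs. Such a gap is at least the gap within any finite subfamily. Applying Theorem 3.3 to increasing finite sets of rational designs shows that, with probability at least $1-\beta(\ell)$, inequality (4) holds for all rational $y$.

For any other $y$, choose feasible rational $y_n\to y$. Replacing a feasible $x$ by $x\wedge y'$ shows that
$$|Z_y(u)-Z_{y'}(u)|\le\|y-y'\|_1\max_i|\langle d_i,u\rangle| .$$
Thus $\operatorname{gap}(y_n)\to\operatorname{gap}(y)$, and $\widehat V_{y_n}(z)\to\widehat V_y(z)$ for all but finitely many $z$. Fatou's lemma gives $\liminf_nV_{y_n}(z)\ge V_y(z)$, and hence $\liminf_n\ell(V_{y_n}(z))\ge\ell(V_y(z))$. A second application of Fatou's lemma gives (4) for $y$. The argument of Appendix C.3 then applies unchanged.

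Finally, maximizing $\widehat F(y)$ is a linear program in $y$ and one vector $x$ per observation. Its feasible set includes the indicator of every subset of size at most $B$. ∎
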